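# A short proof of the likelihood characterization of extrinsic Gaussians on irreducible symmetric cones

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chevallier and Nielsen proved that, on the determinant-one surface of an irreducible symmetric cone, the extrinsic mean is the maximum likelihood estimator of location for extrinsic Gaussians. On Lorentz cones, they proved that no other location model with continuously differentiable densities has this property for all samples. We give a shorter proof of both statements. The first is the arithmetic-geometric mean inequality. The second is read off the likelihood equation of one explicit weighted sample, with no functional equation to solve. The argument needs only differentiable densities and applies to every irreducible symmetric cone of rank at least two, which answers a question of these authors.

**Keywords:** Symmetric cone; extrinsic mean; location model; maximum likelihood; Gauss characterization

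## 1 Introduction

An equivariant mean on a homogeneous space raises a question that goes back to Gauss: for which location models is it the maximum likelihood estimator (MLE)? On the determinant-one surface $\mathcal S$ of an irreducible symmetric cone of rank $r$, Chevallier and Nielsen (2024), cited below as CN, study the extrinsic mean

$$E(x_1,\dots,x_n)=\frac{\sum_i x_i}{\det\left(\sum_i x_i\right)^{1/r}}.$$

Their Theorem 9 states that $E$ is the MLE of $p$ for the densities proportional to $e^{-t\langle p^{-1},x\rangle}$, with $t>0$ fixed. On Lorentz cones, it adds that these are the only such location models with $C^1$ densities. The other cones are left as an open problem. CN do not single out a main theorem. We take it to be Theorem 9, together with the parametrization needed to state it (their Theorem 6), and we prove both without using any result of that paper.

Characterizations of this kind are usually obtained from a functional equation of Cauchy type. See Teicher (1961) and Azzalini and Genton (2007) for Euclidean spaces, Bingham and Mardia (1975) and Duerinckx and Ley (2012) for spheres, and Duerinckx et al. (2014) for one-parameter groups. CN also take this route, after a computation with Lorentz boosts.

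We instead fix $r$ reference points, at which symmetry determines the derivative of the log-density up to one constant. Any diagonal point can be balanced against them with explicit weights, and the likelihood equation then gives the derivative at that point. Balancing a point against a fixed finite family is an idea from the theory of scoring functions, where it underlies Osband's principle, see Osband (1985) and Fissler and Ziegel (2016). Our contribution is the choice of a symmetric family for which this one step determines the density.

Section 2 fixes the notation and gives three elementary lemmas.

Section 3 contains the main result, Theorem 2, and its analogue on the whole cone.

Section 4, which the main result does not use, gives short proofs of the results of CN on invariant metrics, Fréchet means and asymptotic normality.

## 2 Log-extrinsic means

Throughout, $\mathcal C$ is an irreducible symmetric cone of rank $r\ge2$. (In rank one, $\mathcal S$ is a point.) Its Jordan algebra $V$ has unit $o$ and inner product $\langle x,y\rangle=\operatorname{tr}(xy)$. We fix a Jordan frame $c_1,\dots,c_r$ and call the elements $\sum_j\lambda_jc_j$ *diagonal*. The group $K$ is the identity component of the automorphism group of $V$, and $g_p$ is the standard cone automorphism sending $o$ to $p$.

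The textbook facts that we use are stated as (J1)–(J4) in appendix 6.1. For real symmetric matrices, the $c_j$ are the diagonal matrix units, $K$ acts by conjugation by rotations, and $g_px=p^{1/2}xp^{1/2}$.

Set
$$\mathcal S=\{x\in\mathcal C:\det x=1\},\qquad \pi(x)=\det(x)^{-1/r}x,\qquad H(x)=\log\det x.$$
Let $G(\mathcal C)$ be the group of linear automorphisms of $\mathcal C$ and $G(\mathcal S)$ the subgroup preserving $\det$, so that $G(\mathcal C)=G(\mathcal S)\times\mathbb R_{>0}$. Densities on $\mathcal S$ refer to the $G(\mathcal S)$-invariant measure
$$v(A)=\operatorname{Leb}\{\lambda x: x\in A,\ 0<\lambda\le1\}.$$

When the integrals converge, the extrinsic mean of a probability measure on $\mathcal S$ is $E(\mu)=\pi(\int x\,d\mu)$. The log-extrinsic mean $L(\mu)$ of a probability measure on $\mathcal C$ is defined by
$$\pi(L(\mu))=E(\pi_*\mu),\qquad H(L(\mu))=\int H\,d\mu.$$
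The mean of a sample is that of its empirical measure.

**Lemma 1.** *For $p\in\mathcal S$, $x\in V$ and $g\in G(\mathcal S)$, we have $\langle(gp)^{-1},gx\rangle=\langle p^{-1},x\rangle$. If $x\in\mathcal S$, then $\langle p^{-1},x\rangle\ge r$, with equality exactly when $x=p$.*

*Proof.* The identity is the derivative of $H\circ g=H$, by (J4). It reduces the inequality to the case $p=o$. There it is the arithmetic-geometric mean inequality for the eigenvalues of $x$. ∎

**Lemma 2.** *Every vector fixed by $K$ is a multiple of $o$.*

*Proof.* By (J2), such a vector is diagonal and is unchanged when its coefficients are permuted. ∎

**Lemma 3.** *Nonempty open subsets of $\mathcal S$ have positive measure, $v\{\operatorname{tr}\le R\}=O(R^{\dim V})$, and $v(\mathcal S)=\infty$.*

*Proof.* The first claim follows from the definition of $v$, and the second from $\|x\|\le\operatorname{tr}x$ on $\mathcal C$. For $p=2c_1+\frac12c_2+\sum_{j>2}c_j$, (J3) gives $\langle c_1,g_px\rangle=2\langle c_1,x\rangle$. Hence the nonempty open set $\{x\in\mathcal S:1<\langle c_1,x\rangle<2\}$ has pairwise disjoint images under the powers of $g_p$, all of the same measure. ∎

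## 3 Gaussian like distributions

### 3.1 Extrinsic Gaussians on $\mathcal S$

For $\theta\in\mathcal C$, the extrinsic Gaussian $q_\theta$ is the probability density on $\mathcal S$ proportional to $e^{-\langle\theta,x\rangle}$. These are the conditioned Wishart distributions of Massam (1994). Write $\theta=tp^{-1}$, with $t=\det(\theta)^{1/r}$ and $p=\pi(\theta^{-1})$. By Lemma 1,

$$q_\theta(x)=\frac{e^{-t\langle p^{-1},x\rangle}}{Z(t)},\qquad Z(t)=\int_{\mathcal S}e^{-t\operatorname{tr}x}\,dv(x).\tag{1}$$

By Lemma 3, $Z$ is finite for $t>0$ and can be differentiated any number of times under the integral. Following CN, define the location $\epsilon\in\mathcal S$ and the scale $s$ by $\int x\,q_\theta\,dv=(1+s)\epsilon$.

**Theorem 1** (CN, Theorem 6). *There is a decreasing bijection $\alpha:(0,\infty)\to(1,\infty)$ such that $\epsilon=p$ and $s=\alpha(t)-1$. Thus $\theta\mapsto(\epsilon,s)$ is a bijection from $\mathcal C$ to $\mathcal S\times\mathbb R_{>0}$, and we may write $q_{\epsilon,s}$ for $q_\theta$. For $g\in G(\mathcal S)$,*
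$$g_*q_\theta=q_{(g^*)^{-1}\theta},\qquad g_*q_{\epsilon,s}=q_{g\epsilon,s}.$$

*Proof.* The formula for $g_*q_\theta$ follows from the invariance of $v$. By Lemma 1, it replaces $p$ by $gp$ in Eq. 1 and leaves $t$ unchanged. The vector mean of $q_{to}$ is fixed by $K$, so it equals $\alpha(t)o$ for some real $\alpha(t)$. Applying $g_p$, the vector mean of $q_\theta$ is $\alpha(t)p$.

It remains to study $\alpha$. Taking traces, $r\alpha=-Z'/Z$ is the expectation of $\operatorname{tr}x$ under $q_{to}$, and $-r\alpha'$ is its variance. Since $\operatorname{tr}x\geq r$, with equality only at $o$, we get $\alpha>1$ and $\alpha'<0$. Given $a>1$, consider
$$e^{rat}Z(t)=\int_{\mathcal S}e^{t(ra-\operatorname{tr}x)}\,dv(x).$$
This tends to infinity as $t\to0$ because $v(\mathcal S)=\infty$, and as $t\to\infty$ because $v\{\operatorname{tr}<ra\}>0$. It therefore has a critical point, and there $\alpha(t)=a$. ∎

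The last step is the usual argument for the range of the mean of an exponential family, see Barndorff-Nielsen (1978).

### 3.2 Location models and maximum likelihood

A *location model* on $\mathcal S$ is a family of probability densities $(f_p)_{p\in\mathcal S}$ with $f_{gp}(gx)=f_p(x)$ for all $g\in G(\mathcal S)$. By Theorem 1, $\mathcal M^s=(q_{p,s})_{p\in\mathcal S}$ is a location model for each $s>0$.

**Theorem 2** (Likelihood characterization). *Let $\mathcal C$ be an irreducible symmetric cone of rank $r\geq 2$.*

1. *In $\mathcal M^s$, the extrinsic mean of any finite sample is the unique maximizer of the likelihood.*
2. *Let $(f_p)$ be a location model on $\mathcal S$ with differentiable densities. If the extrinsic mean of every finite sample maximizes the likelihood, then $(f_p)=\mathcal M^s$ for some $s>0$.*

Theorem 9 of CN consists of point 1, and of point 2 for Lorentz cones and $C^1$ densities. In point 2 we assume neither that the densities are positive nor that the maximizer is unique.

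*Proof of 1.* Write $\sum_ix_i=\lambda E$, with $\lambda>0$ and $E\in\mathcal S$. By Eq. 1, the log-likelihood is $-n\log Z(t)-t\lambda\langle p^{-1},E\rangle$. By Lemma 1, its only maximizer is $p=E$. ∎

*Proof of 2.* Let $D=\{z\in\mathbb R^r:\sum_jz_j=0\}$. For $z\in D$, put $e^z=\sum_je^{z_j}c_j\in\mathcal S$ and $u(z)=f_o(e^z)$. By (J2) and (J3), $u$ is symmetric in the coordinates of $z$, and
$$f_{e^h}(e^z)=u(z-h)\qquad(z,h\in D).$$

*The reference points.* Samples of size one give $f_o(x)\le f_x(x)=f_o(o)$ for all $x$, so $f_o(o)>0$. Fix $\delta>0$ so small that $f_o$ is positive at the $r$ points
$$y_j=\pi(o+\delta c_j)=a\,o+b\,c_j .$$
Here $a,b>0$ do not depend on $j$. Write $y_j=e^{\zeta_j}$ with $\zeta_j\in D$. The differential of $\log u$ at $\zeta_j$ is a linear form on $D$, invariant under the permutations fixing $j$. It is therefore a multiple of $h\mapsto h_j$, and by symmetry the factor is the same for all $j$. Define $t\in\mathbb R$ by
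$$d(\log u)_{\zeta_j}(h)=-tb\,h_j.\tag{2}$$

*The sample.* Fix $z\in D$. For any weights $m_1,\dots,m_r>0$, the function
$$h\longmapsto u(z-h)\prod_j u(\zeta_j-h)^{m_j}\tag{3}$$
is maximal at the point $h$ such that $e^h=\pi(e^z+\sum_jm_jy_j)$. For rational weights with common denominator $N$, this is the hypothesis applied to $N$ copies of $e^z$ and $Nm_j$ copies of each $y_j$. It extends to real weights by continuity.

Choose $M>\max_je^{z_j}$ and $m_j=(M-e^{z_j})/b$. Then
$$e^z+\sum_jm_jy_j=\Big(M+a\sum_jm_j\Big)o,$$
so the function (3) is maximal at $h=0$.

*The likelihood equation.* If $u(z)>0$, the logarithmic derivative of (3) vanishes at $0$. With Eq. 2 and $\sum_jh_j=0$, this reads
$$d(\log u)_z(h)=t\sum_j(M-e^{z_j})h_j=-t\sum_je^{z_j}h_j .$$
Thus the function $u(z)\exp(t\sum_je^{z_j})$ has zero differential wherever it is positive. Its differential also vanishes at its zeros, since these are minima. Hence it is constant.

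So $f_o(x)=Ce^{-t\operatorname{tr}x}$, with $C>0$, for diagonal $x\in\mathcal S$. By $K$-invariance the same holds on all of $\mathcal S$. Since $f_o$ is integrable and $v(\mathcal S)=\infty$, we have $t>0$. Therefore $f_o=q_{o,s}$ with $s=\alpha(t)-1$, and applying $g_p$ gives $f_p=q_{p,s}$. ∎

### 3.3 Log-extrinsic Gaussians on $\mathcal C$

On $\mathcal C$, densities refer to the product of $v$ and Lebesgue measure in the coordinates $(\pi,H)$, and location models are defined with the group $G(\mathcal C)$. Let $\gamma_\sigma$ be the centered normal density of variance $\sigma^2$. The log-extrinsic Gaussian with location $l\in\mathcal C$ is
$$q_{l,s,\sigma}(x)=q_{\pi(l),s}(\pi(x))\;\gamma_\sigma\big(H(x)-H(l)\big).$$

**Theorem 3.** *For fixed $s,\sigma>0$, the log-extrinsic mean of any finite sample is the unique MLE in the model $(q_{l,s,\sigma})_{l\in\mathcal C}$. These are the only location models on $\mathcal C$ with differentiable densities in which the log-extrinsic mean of every finite sample maximizes the likelihood.*

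CN state this in their section 5.2, with the converse for Lorentz cones. The proof needs two more reference points and is in appendix 6.2.

## 4 Further properties of log-extrinsic means

### 4.1 Invariant metrics and Fréchet means

CN derive the next statement from the classification of irreducible symmetric cones. Permuting eigenvalues is enough.

**Theorem 4** (CN, Theorem 1). *The $G(\mathcal S)$-invariant Riemannian metrics on $\mathcal S$ are proportional to each other. In the coordinates $(\pi,H)$, every $G(\mathcal C)$-invariant Riemannian metric on $\mathcal C$ is the product of such a metric and $\beta\,dH^2$, for some $\beta>0$.*

*Proof.* By (J4), $dH_o(x)=\operatorname{tr}x$ and $d\pi_o(x)=x-\frac{\operatorname{tr}x}{r}o$. Let $Q$ be a $K$-invariant quadratic form on $V$. Then $Q(\sum_j\lambda_jc_j)$ is symmetric in the $\lambda_j$, so it is a combination of $\sum_j\lambda_j^2$ and $(\sum_j\lambda_j)^2$. By (J2), there are constants $a,\beta$ with
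$$Q(x)=a\|d\pi_o(x)\|^2+\beta\,dH_o(x)^2\qquad(x\in V).$$
Apply this to the value at $o$ of a metric on $\mathcal C$, or of the pullback by $\pi$ of a metric on $\mathcal S$. In the second case $Q(o)=0$, so $\beta=0$. Both claims hold at $o$, and hence everywhere by invariance. ∎

Let $d$ be an invariant Riemannian distance. We say that the Fréchet mean $F(\mu)$ exists when $x\mapsto\int d(x,y)^2d\mu(y)$ is finite and has a unique minimizer, which is then $F(\mu)$.

**Theorem 5** (CN, Corollary 1, Theorem 4 and Eq. 9). *Let $\mu$ be a probability measure on $\mathcal C$ for which $L(\mu)$ and $F(\mu)$ exist, and let $p\in\mathcal S$. Assume that $\pi_*\mu$ is invariant under $g_pKg_p^{-1}$, or that $\mathcal C$ is a Lorentz cone and $\pi_*\mu$ is invariant under the geodesic symmetry at $p$. Then*
$$L(\mu)=F(\mu)=e^{\frac1r\int H\,d\mu}\,p .$$

*Proof.* By Theorem 4, the Fréchet functional splits, so $F(\mu)$ has coordinates $(F(\pi_*\mu),\int H\,d\mu)$. The rest is the fixed point argument of CN. By equivariance we may take $p=o$. Every element of $G(\mathcal S)$ preserving $\pi_*\mu$ fixes both $E(\pi_*\mu)$ and $F(\pi_*\mu)$. In the first case, both equal $o$ by Lemma 2. In the second, the symmetry is the linear map $(x_0,y)\mapsto(x_0,-y)$, which belongs to $G(\mathcal S)$ and fixes only $o$ in $\mathcal S$. ∎

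### 4.2 Asymptotic normality

**Theorem 6** (CN, Theorem 5). *Let $X_1,X_2,\dots$ be i.i.d. on $\mathcal S$ and square integrable, with vector mean $m$ and covariance $\Sigma$. Let $\epsilon=\pi(m)$, and let $P$ be the projection onto $T_\epsilon\mathcal S$ along $\mathbb R\epsilon$. Then*
$$\sqrt n\,P\big(E(X_1,\dots,X_n)\big)\xrightarrow{\ \mathcal L\ }\mathcal N\big(0,\ \det(m)^{-2/r}P\Sigma P^*\big).$$

*Proof.* The map $\pi$ is constant on rays and is the identity on $\mathcal S$, so $d\pi_m=\det(m)^{-1/r}P$. The map $P\circ\pi$ has the same differential at $m$ and vanishes there. Apply the delta method (van der Vaart, 1998, Theorem 3.1) to $P\circ\pi$ and the central limit theorem for $\frac1n\sum_iX_i$. ∎

## 5 Discussion and open problems

The table compares the two proofs of the main theorem.

| Step | CN, appendices 8.4 and 8.6 | This paper |
|---|---|---|
| Range of the scale | Jensen's inequality, a partition of $\mathcal S$ into three regions, limits of conditional means | One critical point |
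| The mean is the MLE | Strict concavity of $\log\det$, a tangent plane lemma, two cases | Arithmetic-geometric mean inequality, as in the classical estimation of a covariance matrix |
| Converse | Lorentz boosts and the functional equation $\phi(nx)=n\phi(x)$, in rank two | One likelihood equation, in every rank $r\ge 2$ |

Theorem 2 settles the second question in section 7 of CN. Their first question, on which sections of the cone give equivariant means, is not addressed here. Like theirs, our proof uses derivatives and samples of unbounded size. The Euclidean results of Teicher (1961) and Azzalini and Genton (2007) suggest that each assumption can be weakened, which we have not pursued.

## 6 Appendix

### 6.1 Facts on symmetric cones and Jordan algebras

An irreducible symmetric cone is the interior of the set of squares of a simple Euclidean Jordan algebra $V$. The associative inner products on $V$ are multiples of $\operatorname{tr}(xy)$, so our normalization only rescales $\theta$ and $v$. The following facts are in chapters III and IV of Faraut and Korányi (1994).

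**(J1)** A Jordan frame is an orthonormal family with $\sum_jc_j=o$. For $x=\sum_j\lambda_jc_j$, we have $\operatorname{tr}x=\sum_j\lambda_j$ and $\det x=\prod_j\lambda_j$. This $x$ lies in $\mathcal C$ if and only if all $\lambda_j>0$, and then $x^{-1}=\sum_j\lambda_j^{-1}c_j$.

**(J2)** The group $K$ is the stabilizer of $o$ in the identity component of $G(\mathcal C)$. It preserves the trace, the determinant and the inner product. Every element of $V$ is the image of a diagonal element by an element of $K$, and every permutation of the $c_j$ is induced by an element of $K$. These are the spectral theorem and the transitivity of $K$ on frames (Theorem III.1.2, Theorem IV.2.5, Corollary IV.2.7).

**(J3)** For $p\in\mathcal C$, the quadratic representation $g_p$ of $p^{1/2}$ is a self-adjoint element of $G(\mathcal C)$ with $g_po=p$. If $p=\sum_j\lambda_jc_j$, then $g_pc_j=\lambda_jc_j$. Every $g\in G(\mathcal C)$ satisfies $\det(gx)=|\operatorname{Det}g|^{r/\dim V}\det x$ (see Proposition III.4.3). Hence $G(\mathcal S)$ preserves Lebesgue measure, and it contains $g_p$ when $p\in\mathcal S$.

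**(J4)** For $p\in\mathcal C$ and $x\in V$, we have $dH_p(x)=\langle p^{-1},x\rangle$ (Proposition III.4.2).

### 6.2 Proof of theorem 3

The likelihood of $(q_{l,s,\sigma})$ is a function of $\pi(l)$ times a Gaussian likelihood in $H(l)$. The first claim therefore follows from point 1 of Theorem 2.

For the converse, define $u(z)=f_o(e^z)$ for all $z\in\mathbb R^r$. Let $\bar z$ denote the average of the coordinates of $z$, and let $\mathbf 1=(1,\dots,1)$. As in the proof of Theorem 2, $u$ is symmetric, $u(0)>0$, $f_{e^h}(e^z)=u(z-h)$, and the hypothesis extends to diagonal samples with positive real weights.

Take $\delta>0$ so small that $f_o$ is positive at the points $y_j=e^{\zeta_j}=ao+bc_j$ of that proof and at the two points $e^{\pm\delta}o$. By symmetry, there are constants $t,\kappa,\kappa_+,\kappa_-$ such that
$$d(\log u)_{\zeta_j}(h)=-tb\,(h_j-\bar h)+\kappa\bar h,\qquad d(\log u)_{\pm\delta\mathbf 1}(h)=\kappa_\pm\bar h .$$
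The samples $(y_1,\dots,y_r)$ and $(e^\delta o,e^{-\delta}o)$ have log-extrinsic mean $o$. Their likelihood equations give $\kappa=0$ and $\kappa_-=-\kappa_+$.

Fix $z\in\mathbb R^r$ and $M>\max_je^{z_j-\bar z}$. Give weight $1$ to $e^z$ and weight $(M-e^{z_j-\bar z})/b$ to $y_j$. Give to $e^{\pm\delta}o$ positive weights $n_\pm$ with $\bar z+\delta(n_+-n_-)=0$. This weighted sample has log-extrinsic mean $o$. If $u(z)>0$, its likelihood equation is
$$d(\log u)_z(h)=-t\sum_je^{z_j-\bar z}(h_j-\bar h)+\frac{\kappa_+}{\delta}\,\bar z\,\bar h .$$
Hence the nonnegative function
$$u(z)\exp\Big(t\sum_je^{z_j-\bar z}-\frac{\kappa_+}{2\delta}\bar z^2\Big)$$
has zero differential where it is positive, and also at its zeros. So it is constant.

Since $H(e^z)=r\bar z$, $K$-invariance gives
$$f_o(x)=C\exp\big(-t\operatorname{tr}\pi(x)-\beta H(x)^2\big)\qquad(x\in\mathcal C)$$
for some $C>0$ and $\beta\in\mathbb R$. Integrability forces $t>0$ and $\beta>0$. Thus $f_o=q_{o,s,\sigma}$ with $s=\alpha(t)-1$ and $\sigma^2=1/(2\beta)$. Applying $g_l$ gives $f_l=q_{l,s,\sigma}$. ∎

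## References

- Adelchi Azzalini and Marc G. Genton. On Gauss's characterization of the normal distribution. *Bernoulli*, 13(1):169–174, 2007.
- Ole Barndorff-Nielsen. *Information and Exponential Families in Statistical Theory*. Wiley, 1978.
- M. S. Bingham and K. V. Mardia. Maximum likelihood characterization of the von Mises distribution. In *Statistical Distributions in Scientific Work*, volume 3. Reidel, 1975.
- Emmanuel Chevallier and Frank Nielsen. Equivariant log-extrinsic means on irreducible symmetric cones. Preprint hal-04642282v2, 2024.
- Mitia Duerinckx and Christophe Ley. Maximum likelihood characterization of rotationally symmetric distributions on the sphere. *Sankhyā A*, 74:249–262, 2012.
- Mitia Duerinckx, Christophe Ley, and Yvik Swan. Maximum likelihood characterization of distributions. *Bernoulli*, 20(2):775–802, 2014.
- Jacques Faraut and Adam Korányi. *Analysis on Symmetric Cones*. Oxford University Press, 1994.
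- Tobias Fissler and Johanna F. Ziegel. Higher order elicitability and Osband's principle. *The Annals of Statistics*, 44(4):1680–1707, 2016.
- Hélène Massam. An exact decomposition theorem and a unified view of some related distributions for a class of exponential transformation models on symmetric cones. *The Annals of Statistics*, 22(1):369–394, 1994.
- Kent Osband. *Providing Incentives for Better Cost Forecasting*. PhD thesis, University of California, Berkeley, 1985.
- Henry Teicher. Maximum likelihood characterization of distributions. *The Annals of Mathematical Statistics*, 32(4):1214–1222, 1961.
- Aad W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.
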